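# A Short Proof of the Convex Hull Description of the Robust Continuous 0-1 Knapsack Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the robust 0-1 knapsack set with one unrestricted continuous variable under the uncertainty model of Bertsimas and Sim. Joung and Park showed that, for an integer uncertainty budget, its convex hull is described by extended polymatroid inequalities and bound inequalities. We give a short proof of this theorem that uses neither submodularity nor the greedy algorithm. The proof takes an arbitrary facet and examines a single item, the one with the smallest deviation among those whose coefficient exceeds the nominal weight. Only basic facts about polyhedra are assumed. The same proof applies to any nonnegative real budget.

**Keywords:** robust optimization • convex hull • valid inequalities

## 1. Introduction

The coefficients of an optimization model are seldom known exactly. Robust optimization responds by requiring feasibility for all coefficients in a prescribed set (see Ben-Tal et al. 2009). In the model of Bertsimas and Sim (2004), each coefficient varies in an interval, and a budget $\Gamma$ limits how many coefficients of a constraint may leave their nominal values. The resulting problem is linear, but its relaxation can be weak when the variables are binary. This has motivated polyhedral studies of a single robust constraint.

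Atamtürk (2006) gave strong formulations for robust mixed 0-1 programs, and Klopfenstein and Nace (2012) adapted cover inequalities to the robust knapsack set. Joung and Park (2021) studied a robust knapsack constraint with an unrestricted continuous variable. Their main theorem (Proposition 6 of their paper) states that extended polymatroid inequalities and bound inequalities describe the convex hull of its solutions.

The proofs of this theorem known to us have two stages. The first shows that the worst-case weight of a set of items is a submodular function (see Kutschka 2013). The second establishes the convex hull of the epigraph of a submodular function, which can be done in several ways. The classical way sorts the coordinates of a fractional point, verifies that the greedy vector of Edmonds (1970) is feasible, and decomposes the point along a chain of sets (see Lovász 1983, Bach 2013). Dughmi (2009) presents an uncrossing argument with a potential function. Atamtürk and Narayanan (2022) reduce the question to showing that nontrivial facets have no constant term. They then settle it by applying Edmonds' description of extreme points to an auxiliary submodular function.

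In this paper, we prove the theorem without either stage. We keep the elementary reduction to the constant term from Atamtürk and Narayanan (2022), which is the closest earlier work, and we reprove it in full. The general method of studying the solutions on an arbitrary facet goes back at least to the proof of the matching polytope theorem by Lovász (1979). Our contribution is the argument for Proposition 1, which shows in a few lines, from the definition of the worst-case weight, that the constant term is zero. To our knowledge, this argument has not appeared before.

Section 2 fixes the notation and lists the facts that we use. Section 3 contains the proof and then treats facets and noninteger budgets. Section 4 concludes.

## 2. Preliminaries

### 2.1. The Robust Continuous 0-1 Knapsack Set

Let $N=\{1,\dots,n\}$ be a set of items. Item $i$ has a nominal weight $a_i\in\mathbb{R}$ and a deviation $d_i\ge 0$, and the capacity is $b\in\mathbb{R}$. The sign conditions $a_i>0$ and $b\ge0$ of Joung and Park (2021) are not needed. Until Section 3.2, the budget $\Gamma$ is a nonnegative integer. For $S\subseteq N$ and $v\in\mathbb{R}^n$, we write $v(S)=\sum_{i\in S}v_i$, and $\chi^S$ denotes the incidence vector of $S$.

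**Definition 1.** The *worst-case deviation* and the *worst-case weight* of $S\subseteq N$ are

$$
g(S)=\max_{R\subseteq S,\ |R|\le\Gamma} d(R)\qquad\text{and}\qquad f(S)=a(S)+g(S).
$$

The robust continuous 0-1 knapsack set is

$$
Q=\left\{(\chi^S,y)\ \middle|\ S\subseteq N,\ y\in\mathbb{R},\ f(S)\le b+y\right\}.
$$

Besides $g(\emptyset)=0$, we use three immediate properties of $g$. Let $T\subseteq N$ and $j\in N\setminus T$.

- **(G1)** $g(T\cup\{j\})\le g(T)+d_j$.
- **(G2)** If at least $\Gamma$ items of $T$ have deviation at least $d_j$, then $g(T\cup\{j\})\le g(T)$.
- **(G3)** If $R\subseteq T$ and $|R|\le\Gamma$, then $d(R)\le g(T)$. In particular, $g(T)\ge0$.

Property (G3) is the definition. For (G1), delete $j$ from a subset that attains $g(T\cup\{j\})$. For (G2), if that subset contains $j$, then it omits one of the items in question, and we exchange $j$ for that item.

### 2.2. Polyhedra

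**Definition 2.** The *extended polymatroid* of $f$ is

$$
\Pi_f=\left\{\pi\in\mathbb{R}^n\ \middle|\ \pi(S)\le f(S),\ \forall S\subseteq N\right\}.
$$

Its set of extreme points is denoted by $ext(\Pi_f)$. For $\pi\in\Pi_f$, the inequality $\pi^Tx\le b+y$ is called an *extended polymatroid inequality*.

We assume only the following textbook facts (see Schrijver 1986, Chapters 7 and 8).

- **(F1)** The sum of a polytope and a ray is a polyhedron.
- **(F2)** A full-dimensional polyhedron is the solution set of its facet-defining inequalities.
- **(F3)** A point of a polyhedron in $\mathbb{R}^n$ is extreme if and only if it satisfies $n$ linearly independent defining constraints at equality.

The set $conv(Q)$ is the convex hull of the points $(\chi^S,f(S)-b)$ plus the ray in the direction $(\mathbf 0,1)$, so it is a polyhedron. It is full dimensional because it contains a ray in that direction and its projection on $x$ is $[0,1]^n$.

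## 3. The Convex Hull

### 3.1. Completeness of the Extended Polymatroid Inequalities

For any $\pi\in\mathbb{R}^n$, let

$$
\beta(\pi)=\max_{S\subseteq N}\ \{\pi(S)-f(S)\},
$$

and call a set *tight* for $\pi$ if it attains this maximum. The choice $S=\emptyset$ shows that $\beta(\pi)\ge0$.

**Proposition 1.** *If no item belongs to all tight sets for $\pi$, then $\beta(\pi)=0$.*

**Proof.** Put $\rho=\pi-a$, so that $\pi(S)-f(S)=\rho(S)-g(S)$. For each item $i$, choose a tight set $T_i$ with $i\notin T_i$. Comparing $T_i$ with $T_i\cup\{i\}$ and using (G1), we obtain

$$
\rho_i\ \le\ g(T_i\cup\{i\})-g(T_i)\ \le\ d_i. \tag{1}
$$

Let $A=\{i\in N\mid\rho_i>0\}$. If $A=\emptyset$, then $\rho(S)\le0\le g(S)$ for all $S$, and we are done. Otherwise, let $j$ be an item of $A$ with the smallest deviation, and let $R=T_j\cap A$. We have $|R|<\Gamma$, because otherwise (G2) and (1) would give $\rho_j\le0$. Therefore, by the definition of $A$, by (1), and by (G3),

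$$
\rho(T_j)\ \le\ \rho(R)\ \le\ d(R)\ \le\ g(T_j).
$$

Because $T_j$ is tight, this means that $\beta(\pi)\le0$. □

The theorem of Joung and Park (2021) now follows.

**Proposition 2.** *The convex hull of $Q$ is*

$$
conv(Q)=\left\{(x,y)\in\mathbb{R}^n\times\mathbb{R}\ \middle|\ \pi^Tx\le b+y,\ \forall\pi\in ext(\Pi_f),\ \ \mathbf 0\le x\le\mathbf 1\right\}. \tag{2}
$$

**Proof.** Let $P$ be the right-hand side of (2). If $(\chi^S,y)\in Q$ and $\pi\in\Pi_f$, then $\pi(S)\le f(S)\le b+y$. Hence, $conv(Q)\subseteq P$.

For the converse, by (F2) it suffices to show that every facet-defining inequality

$$
\pi^Tx\le\alpha(b+y)+\beta
$$

of $conv(Q)$ holds on $P$. Here $\alpha\ge0$ because $y$ can be increased without limit. If $\alpha=0$, the inequality holds for every binary $x$, so it follows from $\mathbf 0\le x\le\mathbf 1$. Otherwise, scale it so that $\alpha=1$.

The inequality is valid and is attained, so $\beta=\beta(\pi)$, and the facet is the convex hull of the points $(\chi^S,f(S)-b)$ with $S$ tight for $\pi$. The facet has dimension $n$, and $y$ is an affine function of $x$ on it. Thus, the incidence vectors of the tight sets affinely span $\mathbb{R}^n$. In particular, they do not all lie in a hyperplane $x_i=1$, and Proposition 1 gives $\beta=0$.

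It follows that $\pi\in\Pi_f$ and that $\pi(S)=f(S)$ for every tight set $S$. These equations include $n$ linearly independent ones, so $\pi\in ext(\Pi_f)$ by (F3). The inequality is therefore one of those that define $P$. □

This completes the proof. It uses no diminishing-returns inequality, and it involves no ordering of the coordinates, greedy vector, chain of sets, or uncrossing. Note that the statement of Proposition 1 also follows from the submodularity of $f$ and the classical fact that the minimizers of a submodular function are closed under intersection (see Topkis 1978). The choice of the item $j$ makes both of these results unnecessary.

**Example 1.** Let $n=3$, $\Gamma=2$, $a=(4,5,6)$, $d=(1,2,3)$, and $b=0$.

a. For $\pi=(5,7,8)$, the tight sets are $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$, and $N$. No item belongs to all of them, and $\beta(\pi)=0$. The inequality $5x_1+7x_2+8x_3\le y$ defines a facet.

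b. For $\pi=(5,7,9)$, we have $\beta(\pi)=1$, and $N$ is the only tight set. The valid inequality $5x_1+7x_2+9x_3\le y+1$ does not define a facet. It is the sum of the extended polymatroid inequality $4x_1+7x_2+9x_3\le y$ and the bound $x_1\le1$. Item 1 is the item of $A$ with the smallest deviation.

### 3.2. Facets and Noninteger Budgets

Joung and Park (2021, Proposition 5) also showed that each extended polymatroid inequality in (2) defines a facet. This does not require submodularity either, as the following argument of Atamtürk and Narayanan (2022) shows.

**Proposition 3.** *For every $\pi\in ext(\Pi_f)$, the inequality $\pi^Tx\le b+y$ defines a facet of $conv(Q)$.*

**Proof.** By (F3), there are $n$ sets $S$ with $\pi(S)=f(S)$ whose incidence vectors are linearly independent. Together with $S=\emptyset$, they give $n+1$ affinely independent points $(\chi^S,f(S)-b)$ of $Q$ that satisfy the inequality at equality. The inequality is valid, and it is strict at $(\mathbf 0,1-b)\in Q$. □

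Joung and Park (2021) restricted their results to integer budgets. For a real budget $\Gamma\ge0$, the worst-case deviation in the model of Bertsimas and Sim (2004) is

$$
g(S)=\max\left\{\sum_{i\in S}r_id_i\ \middle|\ \sum_{i\in S}r_i\le\Gamma,\ \ 0\le r_i\le1,\ \forall i\in S\right\}, \tag{3}
$$

which agrees with Definition 1 when $\Gamma$ is an integer. This case could also be handled by the classical theory, because (3) is a convex combination of the functions for $\lfloor\Gamma\rfloor$ and $\lceil\Gamma\rceil$. Our proof covers it without change.

**Proposition 4.** *Propositions 1–3 hold for every real $\Gamma\ge0$ when $f$, $Q$, and $\Pi_f$ are defined using (3).*

**Proof.** The proofs use only $g(\emptyset)=0$ and (G1)–(G3), and the first of these is clear. For (G3), take $r=\chi^R$. For the other two properties, let $r$ attain $g(T\cup\{j\})$. Deleting $r_j$ lowers the objective value by at most $d_j$, which proves (G1). For (G2), let $R\subseteq T$ consist of at least $\Gamma$ items with deviation at least $d_j$. Then

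$$
\sum_{i\in R}(1-r_i)\ \ge\ \Gamma-r(R)\ \ge\ r_j .
$$

Hence, the amount $r_j$ can be transferred from $j$ to the items of $R$ without exceeding their upper bounds. The transfer does not lower the objective value, and the resulting vector is feasible for $T$. □

## 4. Conclusion

We proved that extended polymatroid inequalities and bound inequalities describe the convex hull of the robust 0-1 knapsack set with one unrestricted continuous variable, for nonnegative deviations and any nonnegative budget. Apart from basic polyhedral facts, the proof consists of comparing a tight set with a one-item extension and choosing one item of smallest deviation.

The argument is specific to this uncertainty model and does not replace Edmonds' theorem for general submodular functions. It also does not produce the closed formula for the points of $ext(\Pi_f)$ or the separation algorithm of Joung and Park (2021). These are separate results, and neither is needed to state or prove the description (2).

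## References

Atamtürk A (2006) Strong formulations of robust mixed 0–1 programming. *Math. Programming* 108(2):235–250.

Atamtürk A, Narayanan V (2022) Submodular function minimization and polarity. *Math. Programming* 196:57–67. Preprint arXiv:1912.13238.

Bach F (2013) Learning with submodular functions: A convex optimization perspective. *Foundations Trends Machine Learn.* 6(2–3):145–373.

Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization* (Princeton University Press, Princeton, NJ).

Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Dughmi S (2009) Submodular functions: Extensions, distributions, and algorithms. A survey. Preprint arXiv:0912.0322.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. Guy R, Hanani H, Sauer N, Schönheim J, eds. *Combinatorial Structures and Their Applications* (Gordon and Breach, New York), 69–87.

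Joung S, Park S (2021) Robust mixed 0-1 programming and submodularity. *INFORMS J. Optim.* 3(2):183–199.

Klopfenstein O, Nace D (2012) Cover inequalities for robust knapsack sets—Application to the robust bandwidth packing problem. *Networks* 59(1):59–72.

Kutschka M (2013) Robustness concepts for knapsack and network design problems under data uncertainty. Doctoral thesis, RWTH Aachen University, Aachen, Germany.

Lovász L (1979) Graph theory and integer programming. *Ann. Discrete Math.* 4:141–158.

Lovász L (1983) Submodular functions and convexity. Bachem A, Grötschel M, Korte B, eds. *Mathematical Programming: The State of the Art* (Springer, Berlin), 235–257.

Schrijver A (1986) *Theory of Linear and Integer Programming* (John Wiley & Sons, Chichester, UK).

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.
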